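# Residual Windup in E-3SFC: Tight Non-Convex Lower Bounds for Exact Synthetic-Feature Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** E-3SFC encodes a federated update as a few synthetic examples, decodes it by one backward pass, and carries the unsent remainder forward by error feedback. Its non-convex guarantee under full participation decays like $T^{-2/3}$ down to a compression floor, which more encoding effort is expected to lower. We determine what an exact encoder achieves. Consider $L$-smooth losses with initial gap $\Delta$, heterogeneity $\zeta>0$ and per-example gradient variance $\sigma^2$. Assume an even number of fully participating clients, at least two local steps, and round step sizes at most $1/L$. With uplink compression to $m$ examples per round on average, the worst-case number of rounds needed to reach a small gradient norm $\epsilon$ is

$$\Theta\left(\frac{L^2\Delta^2\zeta}{\epsilon^5}+\frac{L^2\Delta^2\sigma^2}{m\,\epsilon^6}\right).$$

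The lower bound holds for all such step-size schedules, all budget schedulers, and double-way compression. Hence the worst-case squared gradient norm decays no faster than $T^{-1/3}$ at a fixed budget, and no faster than $T^{-2/5}$ at an unlimited one. The cause is the stored residual: erasing it periodically saves a factor $L\Delta/\epsilon^2$.

**Index Terms:** Federated Learning, Gradient Compression, Error Feedback, Lower Bounds.

## I. Introduction

Federated learning can reduce communication by using the shared model as a decoder. In 3SFC and its extension E-3SFC, due to Zhou et al. [1], [2], a client searches for synthetic examples whose scaled gradient matches its local update plus its stored residual. E-3SFC also compresses the downlink and schedules the budget across rounds.

Under full participation, the non-convex analysis in [1] bounds the squared gradient norm after $T$ rounds by $O(T^{-2/3})$ plus terms that do not decay. One of these, $\kappa_S^2$, measures the compression error after $S$ encoder iterations. The authors argue that a larger $S$ reduces it, so that computation can substitute for communication. This raises a question specific to their design: *how fast is the method when the encoder is perfect?*

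The method then converges without a floor, but with worse exponents than the baselines. Write $\Lambda=L\Delta/\epsilon^2$. For small $\epsilon$, the numbers of rounds are as follows.

| Method | Rounds to reach gradient norm $\epsilon$ |
|---|---|
| Uncompressed FedAvg, exact local gradients [11] | $O(\Lambda\zeta/\epsilon)$ |
| SGD on $m$ random real examples [12] | $O(\Lambda\sigma^2/(m\epsilon^2))$ |
| **3SFC with an exact encoder** | $\Theta\big(\Lambda^2(\zeta/\epsilon+\sigma^2/(m\epsilon^2))\big)$ |
| The same, with residuals erased periodically | $O\big(\Lambda(\zeta/\epsilon+\sigma^2/(m\epsilon^2))\big)$ |

Our contributions concern exact encoders, full participation and round step sizes at most $1/L$.

1. For an even number of heterogeneous clients and at least two local steps, we construct a four-parameter problem that requires $\Omega(\epsilon^{-5})$ rounds at any budget. Along every run of this length, one example encodes any client's gradient at the global model without error.
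2. In the same setting, a second problem requires some party to have a cumulative budget of $\Omega(\epsilon^{-6})$ examples. Both problems are fixed before the step sizes and budgets are chosen. For a constant step size and a constant budget $m\lesssim\sigma^2/\epsilon^2$, the $\epsilon^{-6}$ bound also holds for uplink compression with one client and one local step.
3. We show that these bounds are tight for uplink compression, and for double-way compression when $m\le\sigma^2/\zeta^2$. The upper bounds use standard arguments; the lower bounds are the main result.

Section II reviews earlier work and Section III specifies the algorithm. Section IV builds the hard problems, Section V states the results, and Section VI concludes. Proofs are in the Appendix.

## II. Related Work

**Synthetic messages:** Goetz and Tewari [3] and Hu et al. [4] encode updates as data that the receiver trains on. The methods of [1], [2] decode in one step and add error feedback. We know of no published lower bound on their convergence.

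**Error feedback:** For contractive compressors, error feedback preserves the leading term of the SGD rate [5], [6]. The lower bounds of Huang et al. [7] accordingly show a cost in the compression ratio, while the exponent of $\epsilon$ stays that of uncompressed optimization [13]. A synthetic-feature compressor need not be contractive, so these results do not determine its rate.

**Counterexamples:** Berg Thomsen, Taylor and Dieuleveut [8] give two-cycles of error feedback under adversarial contractive compression, with amplitude of the order of the step size. Xie, Chen and Yuan [9] show that PowerSGD can fail because its subspace misses the gradient. Smirnova and Kravatskiy [10] give, for each step size, a divergent instance for a sign-compressed Muon method with error feedback.

**Others:** Our mechanism resembles integrator windup in control [14], and Lemma 1 is a discrete version of the standard argument for slowly varying systems [15]. The second-order drift of local steps is familiar from [16]. The upper bounds use the virtual iterate of [5], [6] and Maurey's comparison with a random sample [17], which also appears in machine teaching [18]. Limiting the memory of error feedback goes back at least to [19].

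In our examples the encoder is optimal, and in the first one its range contains the gradient. The method converges on the whole problem class, and the examples identify its exact exponents.

## III. Problem Formulation

Let $\mathcal Z$ be the set of admissible examples, real or synthetic, with losses $\ell(w;z)$. Client $i\in\{1,\dots,N\}$ holds a finite set $D_i\subset\mathcal Z$ with mean loss $F_i$. The objective is $F=\frac1N\sum_iF_i$.

In round $t$, client $i$ starts at $w^t$ and takes $K$ gradient steps on $F_i$, each of size $\eta_t/K$. Its update $g_i^t$ is $w^t$ minus the final local iterate. We assume $0\le\eta_t\le1/L$ throughout, as does the non-convex theorem of [1].

The vectors that can be decoded from $m\ge1$ examples and one scale form the set

$$\mathcal M_m(w)=\Big\{\alpha\sum_{j=1}^m\nabla\ell(w;z_j):\ \alpha\in\mathbb R,\ z_j\in\mathcal Z\Big\}.$$

Given a budget $m_i^t$, and starting from $e_i^0=0$, the *exact encoder* computes

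$$c_i^t\in\operatorname*{arg\,min}_{c\in\mathcal M_{m_i^t}(w^t)}\|e_i^t+g_i^t-c\|,\qquad e_i^{t+1}=e_i^t+g_i^t-c_i^t.\tag{1}$$

This is the objective of [1] without regularization, as in the experiments there. Ties are broken arbitrarily. We assume that the minimum is attained, which is true in our constructions.

The server is party $0$, with input $g_0^t=\frac1N\sum_{i\ge1}c_i^t$.

- In *one-way* compression, $c_0^t=g_0^t$ and $e_0^t=0$. We then write $m_0^t$ for the mean client budget.
- In *double-way* compression, the server also applies (1).

All parties continue from $w^{t+1}=w^t-c_0^t$. Put $\bar g^t=\frac1N\sum_{i\ge1}g_i^t$ and $e^t=e_0^t+\frac1N\sum_{i\ge1}e_i^t$. With the virtual iterate $x^t=w^t-e^t$, we have

$$e^{t+1}=e^t+\bar g^t-c_0^t,\qquad x^{t+1}=x^t-\bar g^t.\tag{2}$$

## IV. Methodology

The hard problem has three parts: a rotor, client losses that charge the residual, and a decoder that can hardly discharge it. We work in normalized units and rescale in the proof of Theorem 1.

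### A. The Rotor

Identify $\mathbb R^2$ with $\mathbb C$. For $(v,y)\in\mathbb C\times\mathbb R$ with $v\ne o(y):=10e^{\mathrm iy}$, define

$$r=|v-o(y)|,\quad \tau=\frac{v-o(y)}r,\quad n=-\mathrm i\tau,\quad p=\langle v,\tau\rangle,\quad q=\langle v,n\rangle.$$

The working region is $\mathcal W=\{|p|\le1,\ |q|\le9\}$. Since $o=(p-r)\tau+qn$ and $r>0$, on $\mathcal W$ we have

$$r=p+\sqrt{100-q^2}\ge3,\qquad \lambda:=1-p/r\in[2/3,4/3].$$

Differentiation gives

$$o'=q\tau+(r-p)n,\qquad \nabla_{v,y}\,r=(\tau,-q),\qquad \nabla_{v,y}\,q=\lambda\,(n,p).\tag{3}$$

Fix a smooth non-increasing function $A_1$ equal to $3$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For a large parameter $Y$, set $A(y)=A_1(y/Y)$ and $U(y)=\int_y^\infty A$. The basic loss is $r+U(y)$. The slope $A$ turns the rotor at first and vanishes for $y\ge2Y$.

Suppose the residual is $bn$, and let $X=(P,Q)$ be the virtual iterate in the frame $(\tau,n)$. The Appendix shows that $X$ approximately follows the vector field

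$$f(X;b,A)=(-1-\Omega Q,\ \Omega P),\quad \Omega=\frac{(Q+b+A)R}{P+R},\quad R=\sqrt{100-(Q+b)^2}.\tag{4}$$

For parameters $\vartheta=(b,A)$ in

$$\Theta=\{-\tfrac14\le b\le8,\ \ 0\le A\le3,\ \ b+A\ge\tfrac52\},$$

this field vanishes at $X^*(\vartheta)=(0,-1/\omega)$, where $\omega\ge2$ solves $\omega+1/\omega=b+A$. This state rotates at speed $\omega$, which depends only on $b+A$. A large residual can therefore replace the slope.

### B. Client Losses

Fix a smooth $\chi$ with $\chi(0)=0$ and $|\chi'|\le1$, such that $\chi'=1$ on $(-\infty,5]$ and $\chi'=-1$ on $[6,\infty)$.

The functions $r$ and $\chi(q)$ depend only on $ve^{-\mathrm iy}$. In this variable, $\mathcal W$ is a compact subset of $\mathbb C\setminus\{10\}$. In all losses we multiply both functions by a fixed smooth cutoff in $ve^{-\mathrm iy}$, compactly supported in $\mathbb C\setminus\{10\}$ and equal to $1$ near $\mathcal W$. They and their first two derivatives are then globally bounded.

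Let $H=\{h\in\mathbb R^J:\sum_jh_j=0\}$, and let $\xi_j$ be the projection of the $j$-th unit vector onto $H$. The model is $w=(v,y,a,h)\in\mathbb C\times\mathbb R\times\mathbb R\times H$. For nonnegative parameters $\gamma,\delta,\hat\zeta,\hat\sigma$, the real examples have losses

$$\ell_{\pm,j}(w)=r+U(y)+\gamma\chi(q)\pm\big(\hat\zeta a-\delta\tanh(a)\chi(q)\big)+\hat\sigma\langle\xi_j,h\rangle.\tag{5}$$

For even $N$, half of the clients hold all $J$ examples with sign $+$, and the others hold those with sign $-$. For $N=1$ we take $\delta=\hat\zeta=0$. In both cases $F=r+U+\gamma\chi(q)$, so

$$\|\nabla F\|\ge\langle\nabla F,\tau\rangle=1\quad\text{on }\mathcal W.\tag{6}$$

We start from $y=a=0$, $h=0$, and a point $v$ with $(p,q)=X^*(0,3)$. Explicitly, $v=qn$, where $\tau$ solves $(-\sqrt{100-q^2}-\mathrm iq)\tau=10$.

### C. The Decoder

The admissible examples have losses $\alpha_0\ell_{\pm,j}+\alpha_1r+\alpha_2y+\alpha_3a$, with soft labels $\alpha_k\in[-1,1]$. Let $V(w)$ be the span of $\tau$ and the $y$- and $a$-axes. If $(v,y)\in\mathcal W$ and $a=0$, then (3) gives

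$$\mathcal M_m(w)=\bigcup_{|I|\le m}\Big(V(w)\oplus\operatorname{span}\{\mu n+\hat\sigma\xi_j:j\in I\}\Big),\qquad \mu=\gamma\chi'(q)\lambda.\tag{7}$$

Note that $|\mu|\le2\gamma$. The residual in (1) is orthogonal to any of these subspaces that contains the message, and in particular to $V(w)$.

Let a subscript $t$ denote evaluation at $w^t$. Define the *charge*, *input* and *leak* by

$$b_t=\langle e^t,n_t\rangle,\qquad \pi_t=\langle\bar g^t,n_t\rangle,\qquad l_t=\langle c_0^t,n_t\rangle.$$

Suppose $(v_s,y_s)\in\mathcal W$ for all $s\le t$. The reflection $a\mapsto-a$ exchanges the two client types. Hence, starting from $a=0$, all clients have the same $(v,y)$-update, their $a$-updates average to zero, and their $h$-updates vanish. By induction using (2) and (7), $a_{t+1}=0$, the residual $e^{t+1}$ has no $y$- or $a$-part, and its $v$-part is $(b_t+\pi_t-l_t)n_t$. Writing $\tau_{t+1}=e^{\mathrm i\theta_t}\tau_t$, we obtain

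$$b_{t+1}=(b_t+\pi_t-l_t)\cos\theta_t.\tag{8}$$

We call round $t$ *regular* if $(v_s,y_s)\in\mathcal W$ and $|b_s+\pi_s|\le9$ for all $s\le t$.

## V. Theoretical Analysis

A *problem* is an instance satisfying the two assumptions below. All implied constants are absolute.

**Assumption 1 (Smoothness and Bounded Gap).** Every $\ell(\cdot;z)$, $z\in\mathcal Z$, has an $L$-Lipschitz gradient, and $F(w^0)-\inf F\le\Delta$.

**Assumption 2 (Bounded Heterogeneity and Variance).** For all $w$,

$$\frac1N\sum_i\|\nabla F_i(w)-\nabla F(w)\|^2\le\zeta^2,\qquad \frac1N\sum_i\mathbb E_{z\sim D_i}\|\nabla\ell(w;z)-\nabla F(w)\|^2\le\sigma^2.$$

The second inequality implies the first with $\zeta=\sigma$, so we take $\zeta\le\sigma$.

The first three lemmas concern the construction of Section IV.

**Lemma 1 (Bounded Tracking Error).** There is an absolute $\kappa_1>0$ with the following property. Let $\vartheta_0,\dots,\vartheta_t\in\Theta$ and $X_0=X^*(\vartheta_0)$. Suppose that for $s<t$ we have $0\le\eta_s\le\kappa_1$ and

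$$\|X_{s+1}-X_s-\eta_sf(X_s;\vartheta_s)\|+\|\vartheta_{s+1}-\vartheta_s\|\le\kappa_1\eta_s+u_s,$$

where $u_s\ge0$ and $\sum_su_s\le\kappa_1$. Then $\|X_t-X^*(\vartheta_t)\|\le1/4$.

**Lemma 2 (Bounded Leakage).** Let round $t$ be regular, and let every compressing party have cumulative budget at most $M\le J/12$ in rounds $0,\dots,t$. Put $M'=M$; for one client with one-way compression, one may instead put $M'=\max_{s\le t}m_1^s$. If $\hat\sigma>0$ and $128\gamma^2M'\le\hat\sigma^2$, then

$$|l_t|\le288\gamma^2m_0^t/\hat\sigma^2.$$

**Lemma 3 (Windup).** The following holds for a sufficiently small absolute $\kappa>0$. Let $\gamma\le\kappa$ and $Y\ge1/\kappa$. Assume either that $N$ is even, $K\ge2$, $\delta=\kappa$ and $\hat\zeta\ge1$, or that $N=1$ and $\delta=\hat\zeta=0$. Put

$$d_t=\gamma+\tfrac{\delta}{16}\min\{1,\hat\zeta\eta_t\}.$$

Suppose there are $u_t\ge0$ with $\sum_{t<T}u_t\le\kappa$ such that:

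- **(H1)** $\eta_t\le\kappa d_t$ for $t<T$;
- **(H2)** $|l_t|\le\kappa\eta_td_t+u_t$ in every regular round $t<T$;
- **(H3)** for $t\le T$, $\sum_{s<t}\eta_s\ge Y/13$ implies $\sum_{s<t}\eta_sd_s\ge16$.

Then $(v_t,y_t)\in\mathcal W$, and hence $\|\nabla F(w^t)\|\ge1$, for all $t\le T$.

These lemmas give the main result. Recall that $\Lambda=L\Delta/\epsilon^2$.

**Theorem 1 (Lower Bounds).** There is an absolute constant $C$ such that the following hold whenever $\Lambda\ge C$. In (i) and (ii), assume that $N$ is even, $K\ge2$ and $C\epsilon\le\zeta\le\sigma$. A *run* there may use one-way or double-way compression, any budgets, and any step sizes in $[0,1/L]$.

**(i)** There is a problem on $\mathbb R^4$ on which every run satisfies $\|\nabla F(w^T)\|>\epsilon$ for all
$$T\le\frac{\Lambda^2\zeta}{C\epsilon}.$$
If the step size is a constant $\eta\ge C\epsilon/(L\Lambda\zeta)$, this holds for all $T\ge0$.

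**(ii)** There is a problem on which every run satisfies $\|\nabla F(w^T)\|>\epsilon$ whenever each compressing party has
$$\sum_{t<T}m_i^t\le\frac{\Lambda^2\sigma^2}{C\epsilon^2}.$$

**(iii)** Let $N=1$ and $K\ge1$, with one-way compression. For every constant step size $\eta\le1/L$ there is a problem on which the conclusion of (ii) holds for every constant budget $m\le\sigma^2/(C\epsilon^2)$.

**Remark 1.** The problems in (i) and (ii) do not depend on the schedules. The bounds therefore cover schedules that are adaptive, random, or tuned with full knowledge of the problem. In (i) each client holds one example, and the decoder misses only the direction $n$.

For the converse, fix a constant budget $m$ for all parties. Put $\nu^2=\sigma^2/m$ for one-way compression and $\nu^2=\sigma^2/m+\zeta^2$ for double-way compression.

**Lemma 4 (Bounded Residual).** On any problem, use a constant $\eta\le1/L$ and let $\mathcal G^2=\frac1T\sum_{t<T}\|\nabla F(w^t)\|^2$. Then

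$$\|\bar g^t-\eta\nabla F(w^t)\|\le L\eta^2(\|\nabla F(w^t)\|+\zeta),$$

$$\max_{t\le T}\|e^t\|\le2L\eta^2T(\mathcal G+\zeta)+3\eta\sqrt T(\mathcal G+\nu).$$

**Theorem 2 (Upper Bounds).** Let $N,K\ge1$, $\Lambda\ge1$ and $\Gamma=1+\zeta/\epsilon+\nu^2/\epsilon^2$. On every problem, a suitable constant step size gives an iterate with $\|\nabla F(w^t)\|\le\epsilon$ within $O(\Lambda^2\Gamma)$ rounds. If all residuals are erased every $\lceil C\Gamma\rceil$ rounds, for a large absolute $C$, then $O(\Lambda\Gamma)$ rounds suffice.

**Corollary 1.** Under the conditions of Theorem 1(i) and (ii), allow each compressing party a cumulative budget of $mT$ over $T$ rounds. The worst-case round complexity of optimally scheduled one-way compression is

$$\Theta\left(\frac{L^2\Delta^2\zeta}{\epsilon^5}+\frac{L^2\Delta^2\sigma^2}{m\epsilon^6}\right).$$

The same holds for double-way compression if $m\le\sigma^2/\zeta^2$. In both variants, the optimal worst-case cumulative budget per party is $\Theta(L^2\Delta^2\sigma^2/\epsilon^6)$.

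This follows by comparing the larger bound of Theorem 1(i) and (ii) with Theorem 2. For the last statement, take $m=1$.

**Discussion:** In terms of the squared gradient norm, the two terms are $(L^2\Delta^2\zeta/T)^{2/5}$ and $(L^2\Delta^2\sigma^2/(mT))^{1/3}$. They do not contradict the bound in [1], which includes a floor. They show that its $T^{-2/3}$ rate cannot hold without the floor, even with an exact encoder, exact local gradients and unlimited budgets. They also show that budget scheduling and additional clients improve the one-way worst case by at most a constant factor.

**Insight:** A run needs total step length $\eta T\gtrsim\Delta/\epsilon^2$. Over that length, client drift can build a residual of size $L\eta^2\zeta T$, and the limited budget can build one of size $\eta\sigma\sqrt{T/m}$. The rotor shows that a residual of order $\epsilon/L$ is enough to prevent convergence. Keeping both quantities below that level gives the two terms of Corollary 1.

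## VI. Conclusion

For heterogeneous clients taking several local steps, we determined the worst-case non-convex complexity of synthetic-feature uplink compression with an exact encoder. Retaining the residual costs a factor $L\Delta/\epsilon^2$, and neither double-way compression nor scheduling avoids the lower bound. Erasing the residual periodically removes this factor.

The hard problems are constructed smooth models, and we do not claim that standard networks exhibit the same behavior. Inexact encoders are not covered. The exact double-way round complexity for $m>\sigma^2/\zeta^2$ also remains open.

## Appendix

### Proof of Lemma 1

At $X^*(\vartheta)$ we have $\Omega=\omega$, $\partial_P\Omega=-\omega/R$ and $\partial_Q\Omega=1$. The Jacobian of $f$ is therefore

$$\mathcal J=\begin{pmatrix}-1/R&1/\omega-\omega\\ \omega&0\end{pmatrix}.$$

Its trace is negative and its determinant is $\omega^2-1>0$. Thus $\mathcal J^\top\Sigma+\Sigma\mathcal J=-I$ has a unique positive definite solution $\Sigma(\vartheta)$, which is smooth on the compact convex set $\Theta$. Define

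$$\Phi(X,\vartheta)=\|\Sigma(\vartheta)^{1/2}(X-X^*(\vartheta))\|.$$

This function is uniformly comparable to $z=\|X-X^*(\vartheta)\|$, and it is jointly Lipschitz for bounded $X$. For $z\le1/4$, Taylor expansion gives

$$\Phi(X+\eta f,\vartheta)^2=\Phi(X,\vartheta)^2-\eta z^2+O(\eta z^3+\eta^2z^2).$$

Hence there are absolute $\alpha\in(0,1)$ and $z_0\in(0,1/4]$ such that $\Phi(X+\eta f,\vartheta)\le(1-\alpha\eta)\Phi(X,\vartheta)$ whenever $z,\eta\le z_0$.

Write $\Phi_s=\Phi(X_s,\vartheta_s)$. As long as $\|X_s-X^*(\vartheta_s)\|\le z_0$, we have

$$\Phi_{s+1}\le(1-\alpha\eta_s)\Phi_s+C_1(\kappa_1\eta_s+u_s)$$

with an absolute $C_1$. Induction from $\Phi_0=0$ gives $\Phi_s\le C_1\kappa_1/\alpha+C_1\sum_{s'<s}u_{s'}=O(\kappa_1)$. For small $\kappa_1$, this keeps the distance below $z_0$ at every step. ∎

### Proof of Lemma 2

By (7), each compressed message $c_i^s$ with $s\le t$ is an element of $V(w^s)$ plus

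$$\sum_{j\in I_i^s}(\rho_{ij}^{s+1}-\rho_{ij}^s)(\mu_sn_s+\hat\sigma\xi_j),\qquad |I_i^s|\le m_i^s.$$

Here $\rho_i^s\in\mathbb R^J$ records the cumulative coefficients: $\rho_i^0=0$, and entries outside $I_i^s$ do not change in round $s$. Let $Z$ be the largest $|\rho_{ij}^s|$ over compressing parties $i$, all $j$, and $s\le t+1$. Then $l_i^s:=\langle c_i^s,n_s\rangle$ satisfies

$$|l_i^s|\le4\gamma m_i^sZ.\tag{9}$$

By averaging, (9) also holds for a server that does not compress.

Put $\beta_i^s=\langle e_i^{s+1},n_s\rangle$ and $\beta^s=\langle e^{s+1},n_s\rangle$, both zero for $s=-1$. For a client,

$$\beta_i^s=\beta_i^{s-1}\cos\theta_{s-1}+\pi_s-l_i^s.$$

The total $\beta^s$ obeys the same recursion with $l_0^s$ in place of $l_i^s$, and $b_s=\beta^{s-1}\cos\theta_{s-1}$. Therefore

$$|\beta_i^s-(b_s+\pi_s)|\le\sum_{s'\le s}(|l_i^{s'}|+|l_0^{s'}|)\le8\gamma MZ.$$

For the server, $\pi_s$ is replaced by the mean of the clients' $l_i^s$, so $|\beta_0^s|\le8\gamma MZ$. For one client with one-way compression, we have directly $\beta_1^s=b_s+\pi_s-l_1^s$. In all cases, regularity gives

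$$|\beta_i^s|\le B:=9+8\gamma M'Z.$$

The $h$-part of a client's residual $e_i^{s+1}$ is $-\hat\sigma\sum_j\rho_{ij}^{s+1}\xi_j$. This residual is orthogonal to $\mu_sn_s+\hat\sigma\xi_j$ for $j\in I_i^s$, which means

$$\mu_s\beta_i^s=\hat\sigma^2\Big(\rho_{ij}^{s+1}-\frac1J\sum_{j'}\rho_{ij'}^{s+1}\Big).$$

Each coefficient vector has at most $M$ nonzero entries, so its mean has absolute value at most $Z/12$. Every updated client entry, and hence every client entry, is thus bounded by $2\gamma B/\hat\sigma^2+Z/12$.

For a compressing server, the same identity holds with $\rho_0-\frac1N\sum_{i\ge1}\rho_i$ in place of $\rho_i$. The mean of this vector is at most $Z/6$ in absolute value. So the entries of $\rho_0$ are bounded by $4\gamma B/\hat\sigma^2+Z/4$. Altogether,

$$Z\le\frac{36\gamma}{\hat\sigma^2}+\frac{32\gamma^2M'}{\hat\sigma^2}Z+\frac Z4\le\frac{36\gamma}{\hat\sigma^2}+\frac Z2.$$

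Hence $Z\le72\gamma/\hat\sigma^2$, and (9) finishes the proof. ∎

### Proof of Lemma 3

Implied constants in this proof do not depend on $\kappa$, which is chosen small at the end. We have $d_t\le2\kappa$, so (H1) gives $\eta_t\le2\kappa^2$. Define

$$X_t=(P_t,Q_t)=(\langle x^t,\tau_t\rangle,\langle x^t,n_t\rangle),\qquad \vartheta_t=(b_t,A(y_t)),\qquad \varrho_t=\kappa\eta_t+u_t.$$

With $\theta_{-1}=0$, we prove by induction that

$$(v_t,y_t)\in\mathcal W,\qquad |\theta_{t-1}|\le\kappa,\qquad \vartheta_t\in\Theta,\qquad \|X_t-X^*(\vartheta_t)\|\le\tfrac14.\tag{10}$$

This holds at $t=0$. Assume it up to some $t<T$. The estimates below then apply to round $t$ and to all earlier rounds.

*Step 1: local updates.* The $v$-part of $e^t$ is a multiple of $n_{t-1}$, or zero if $t=0$. Hence $\langle e^t,\tau_t\rangle=-b_t\tan\theta_{t-1}=O(\kappa)$, and

$$p_t=P_t+O(\kappa),\qquad q_t=Q_t+b_t,\qquad |P_t|\le\tfrac14,\qquad -\tfrac34\le Q_t\le\tfrac14.\tag{11}$$

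So a ball of absolute radius around $(v_t,y_t)$ lies in $\mathcal W$, and $|q-b_t|\le1$ on it.

The $(v,y)$-part of every client gradient is $O(1)$, regardless of $\hat\zeta$. In these coordinates, all local iterates therefore stay within $O(\eta_t)$ of $(v_t,y_t)$ and lie in that ball. By (3) and (5),

$$\bar g^t_v=\eta_t\tau_t+O(\kappa\eta_t),\qquad y_{t+1}-y_t=\eta_t(q_t+A(y_t))+O(\kappa\eta_t).\tag{12}$$

In particular, $|y_{t+1}-y_t|\le13\eta_t$ and $\pi_t=O(\kappa\eta_t)$. Round $t$ is thus regular, and (H2) gives $|l_t|\le2\kappa^2\eta_t+u_t$.

*Step 2: rotation of the frame.* The message $c_0^t$ has $\tau_t$-component $\langle e^t+\bar g^t,\tau_t\rangle=O(\kappa)$ and $n_t$-component $l_t$. Using the formula for $o'$ in (3),

$$v_{t+1}-o(y_{t+1})=(r_t+O(\kappa))\tau_t-\big(l_t+(r_t-p_t)(y_{t+1}-y_t)+O(\eta_t^2)\big)n_t.$$

This vector is nonzero because $r_t\ge3$. The new frame is

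$$\tau_{t+1}=\tau_t\cos\theta_t-n_t\sin\theta_t,\qquad n_{t+1}=n_t\cos\theta_t+\tau_t\sin\theta_t.$$

Comparing the two displays gives $|\theta_t|\le|l_t|/2+O(\eta_t)\le\kappa$. Together with (11) and (12), it also gives

$$\theta_t=\lambda_t(y_{t+1}-y_t)+O(\varrho_t)=\eta_t\,\Omega(X_t;\vartheta_t)+O(\varrho_t).$$

Express $x^{t+1}=x^t-\bar g^t$ in the new frame. Then $P_{t+1}=P_t-\eta_t-\theta_tQ_t+O(\varrho_t)$ and $Q_{t+1}=Q_t+\theta_tP_t+O(\varrho_t)$. That is,

$$X_{t+1}=X_t+\eta_tf(X_t;\vartheta_t)+O(\varrho_t).\tag{13}$$

*Step 3: growth of the charge.* Let $a^{(k)}$ be the $a$-coordinate of a client's $k$-th local iterate. For even $N$, we have $|\delta\chi(q)|\le9\kappa\le\hat\zeta/2$. So $a$ moves in the direction opposite to the client's sign, and

$$|a^{(k)}|\ge\frac{k\eta_t\hat\zeta}{2K}.$$

Since $K\ge2$, at least $K/3$ indices $k<K$ satisfy $k\ge K/2$. Using $\tanh z\ge\frac34\min\{1,z\}$ for $z\ge0$, we obtain

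$$\frac1K\sum_{k<K}\big(\gamma+\delta\tanh|a^{(k)}|\big)\ge d_t.$$

For $N=1$ this inequality is immediate.

At the $k$-th local iterate, the client's $v$-gradient is

$$\tau+\big(\gamma+\delta\tanh|a^{(k)}|\big)\chi'(q)\lambda n.$$

There, $\langle\tau,n_t\rangle=O(\eta_t)$ and $\lambda\langle n,n_t\rangle\ge1/2$. By Step 1, $\chi'(q)=1$ if $b_t\le4$, and $\chi'(q)=-1$ if $b_t\ge7$. Hence $\pi_t\ge\eta_td_t/2-O(\eta_t^2)$ in the first case, and $\pi_t\le-\eta_td_t/2+O(\eta_t^2)$ in the second.

By (8), (H1) and (H2),

$$b_{t+1}=b_t+\pi_t+O(\eta_t^2+|l_t|)=b_t+\pi_t+O(\kappa\eta_td_t+u_t).$$

For small $\kappa$, this yields three facts:

- If $b_t\le4$, then $b_{t+1}\ge b_t+\eta_td_t/4-O(u_t)$.
- If $b_t\ge7$, then $b_{t+1}\le b_t+O(u_t)$.
- In every case, $|b_{t+1}-b_t|=O(\varrho_t)\le1/2$.

Apply them successively from $b_0=0$. Since $\sum_su_s\le\kappa$,

$$\min\Big\{\frac72,\ \frac14\sum_{s\le t}\eta_sd_s\Big\}-O(\kappa)\le b_{t+1}\le\frac{15}2+O(\kappa).\tag{14}$$

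Thus $b_{t+1}\in[-1/4,8]$. If $A(y_{t+1})=3$, this already gives $\vartheta_{t+1}\in\Theta$. Otherwise $y_{t+1}>Y$, so $\sum_{s\le t}\eta_s\ge Y/13$. Then (H3) and (14) give $b_{t+1}\ge3$, and again $\vartheta_{t+1}\in\Theta$.

*Step 4: closing the induction.* Since $|A'|=O(1/Y)=O(\kappa)$, we have $\|\vartheta_{t+1}-\vartheta_t\|=O(\varrho_t)$. Together with (13), this verifies the hypotheses of Lemma 1 for small $\kappa$. Hence $\|X_{t+1}-X^*(\vartheta_{t+1})\|\le1/4$. The derivation of (11) now applies at $t+1$ and shows $(v_{t+1},y_{t+1})\in\mathcal W$. This proves (10), and (6) gives the gradient bound. ∎

### Proof of Theorem 1

Fix $\kappa$ as in Lemma 3.

*Scaling.* For the parameters allowed in that lemma, all losses of Section IV are $L_0$-smooth with an absolute $L_0$, because $\hat\zeta$ and $\hat\sigma$ multiply only linear terms. The initial gap is at most $6Y+O(1)\le7Y$. The heterogeneity is at most $2\hat\zeta$, and the variance is at most $4\hat\zeta^2+\hat\sigma^2$. Set

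$$L'=L\min\Big\{\frac1{L_0},\frac{\kappa^2}{16}\Big\},\qquad Y=\frac{L'\Delta}{28\epsilon^2},\qquad \hat\zeta=\frac\zeta{8\epsilon},\qquad \hat\sigma=\frac\sigma{4\epsilon},$$

except that $\hat\zeta=0$ in (iii). Replace each loss $\ell(w)$ by $(4\epsilon^2/L')\,\ell(L'w/(2\epsilon))$ and rescale the initial point accordingly.

The result satisfies Assumptions 1 and 2, and its gradients are multiplied by $2\epsilon$. Because the sets $\mathcal M_m$ are cones, its runs correspond to normalized runs with step sizes $L'\eta_t$.

It therefore suffices to verify (H1)–(H3) in normalized units, where $\eta_t\le\kappa^2/16$ and $Y=\Theta(\Lambda)$. By taking $C$ large, we may assume $Y\ge10^4/\kappa$, and $\hat\zeta\ge16/\kappa^2$ in (i) and (ii).

*Part (i).* Take $\delta=\kappa$, $\gamma=0$ and $J=1$. Then $H=\{0\}$ and the model has four parameters. Condition (H1) holds because

$$\kappa d_t=\frac{\kappa^2}{16}\min\{1,\hat\zeta\eta_t\}\ge\eta_t.$$

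By (7), $l_t=0$ in every regular round, so (H2) holds with $u_t=0$.

Suppose $S=\sum_{s<t}\eta_s\ge Y/13$. The rounds with $\eta_s\ge S/(2t)$ contribute at least $S/2$ to this sum. Hence

$$\sum_{s<t}\eta_sd_s\ge\frac{\kappa S}{32}\min\Big\{1,\frac{\hat\zeta S}{2t}\Big\}.$$

The right side is at least $16$ when $t\le\kappa\hat\zeta Y^2/(2\cdot10^5)$, which is of order $\Lambda^2\zeta/\epsilon$. This proves (H3) and the first claim.

For a constant normalized step size $\eta\ge3328/(\kappa\hat\zeta Y)$, we have $d_s\ge208/Y$. Then (H3) holds for every $T$, which proves the second claim.

*Part (ii).* Take

$$\delta=\kappa,\qquad \gamma=\frac{208}Y,\qquad M=\frac{\kappa\hat\sigma^2}{288\gamma^2},\qquad J=\lceil12M\rceil.$$

Then $M$ is of order $\Lambda^2\sigma^2/\epsilon^2$. Condition (H1) holds as before, and (H3) follows from $d_s\ge\gamma$. If all cumulative budgets are at most $M$, Lemma 2 gives (H2) with $u_t=288\gamma^2m_0^t/\hat\sigma^2$. These numbers sum to at most $\kappa$.

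*Part (iii).* Take $\delta=\hat\zeta=0$, so that $d_t=\gamma$, and keep the values of $M$ and $J$ from (ii). If $\eta\le208\kappa/Y$, keep $\gamma=208/Y$ as well. Then (H1) holds and the rest of the argument for (ii) applies.

Otherwise take $\gamma=\eta/\kappa\in(208/Y,\kappa]$, which gives (H1) and (H3). For large $C$, the restriction on the budget implies $m\le\kappa^2\hat\sigma^2/288$. Lemma 2 with $M'=m$ then gives $|l_t|\le\kappa^2\gamma^2=\kappa\eta d_t$. So (H2) holds with $u_t=0$. ∎

### Proof of Lemma 4

By smoothness and induction, the $k$-th local gradient differs from $\nabla F_i(w^t)$ by at most $((1+L\eta/K)^k-1)\|\nabla F_i(w^t)\|$. Summing over $k$ shows that $\rho_i:=g_i^t-\eta\nabla F_i(w^t)$ satisfies

$$\|\rho_i\|\le\frac{e^{L\eta}-1-L\eta}{L}\|\nabla F_i(w^t)\|\le L\eta^2\|\nabla F_i(w^t)\|.$$

The root mean square of $\|\rho_i\|$ over clients is thus at most $R_t:=L\eta^2(\|\nabla F(w^t)\|+\zeta)$. This proves the first claim.

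Let $\hat g_i$ be the mean gradient at $w^t$ of $m$ independent uniform examples from $D_i$. Every multiple of $\hat g_i$ lies in $\mathcal M_m(w^t)$. Its variance is $\sigma_i^2/m$, where $\frac1N\sum_i\sigma_i^2\le\sigma^2$. Comparing $c_i^t$ with $\eta\hat g_i$ gives

$$\|e_i^{t+1}\|^2\le\|e_i^t+\rho_i\|^2+\eta^2\sigma_i^2/m.\tag{15}$$

For double-way compression, write $u=e_i^t+g_i^t$. The message $c_i^t$ is the longest projection of $u$ onto a line in $\mathcal M_m(w^t)$. Hence $c_i^t\perp e_i^{t+1}$ and $|\langle u,\hat g_i\rangle|\le\|c_i^t\|\|\hat g_i\|$. It follows that

$$\begin{aligned}\|e_i^{t+1}\|^2+\|c_i^t\|^2=\|u\|^2&\le\|e_i^t+\rho_i\|^2+2\eta\,\mathbb E\langle u,\hat g_i\rangle\\&\le\|e_i^t+\rho_i\|^2+\tfrac12\|c_i^t\|^2+2\eta^2\,\mathbb E\|\hat g_i\|^2.\end{aligned}\tag{16}$$

Comparing the server's message with that of a uniformly random client gives

$$\|e_0^{t+1}\|^2\le\|e_0^t\|^2+\frac1N\sum_{i\ge1}\|c_i^t\|^2.\tag{17}$$

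Define $\mathcal E_t^2=\frac1N\sum_{i\ge1}\|e_i^t\|^2+\frac12\|e_0^t\|^2$. Use (15) in the one-way case, and (16) and (17) in the double-way case. Both give

$$\mathcal E_{t+1}^2\le(\mathcal E_t+R_t)^2+2\eta^2(\|\nabla F(w^t)\|^2+\nu^2).$$

By induction,

$$\mathcal E_t\le\sum_{s<t}R_s+\eta\Big(2\sum_{s<t}(\|\nabla F(w^s)\|^2+\nu^2)\Big)^{1/2}.$$

The second claim follows from Cauchy–Schwarz and $\|e^t\|\le\sqrt3\,\mathcal E_t$. ∎

### Proof of Theorem 2

Smoothness, (2) and $\eta\le1/L$ imply

$$F(x^{t+1})\le F(x^t)-\frac\eta2\|\nabla F(x^t)\|^2+\frac\eta2\|\nabla F(x^t)-\bar g^t/\eta\|^2.$$

Sum over $t<T$, and use $\|\nabla F(x^t)-\nabla F(w^t)\|\le L\|e^t\|$ with the first claim of Lemma 4. This gives

$$\mathcal G\le\sqrt{\frac{2\Delta}{\eta T}}+2L\max_{t<T}\|e^t\|+L\eta(\mathcal G+\zeta).$$

Choose $T=\lceil C\Lambda^2\Gamma\rceil$ and $\eta=32\Lambda/(LT)$. By the second claim of Lemma 4,

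$$\mathcal G\le\frac\epsilon4+O\Big(\frac{\Lambda^2}T\Big)(\mathcal G+\zeta)+O\Big(\frac\Lambda{\sqrt T}\Big)(\mathcal G+\nu)\le\frac\epsilon2+\frac{\mathcal G}2$$

for large $C$. Hence $\mathcal G\le\epsilon$, which proves the first statement.

For the second, let $T_0=\lceil C\Gamma\rceil$, $S=1/(10L)$ and $\eta=S/T_0$. Consider a block of $T_0$ rounds that starts with zero residuals. Reindex so that it starts at $w^0$, and suppose $G_0:=\|\nabla F(w^0)\|>\epsilon$. Put $G=\max_{t<T_0}\|\nabla F(w^t)\|$. For $t\le T_0$, Lemma 4 and (2) give

$$\Big\|w^t-w^0+\eta\sum_{s<t}\nabla F(w^s)\Big\|\le3L\eta S(G+\zeta)+\frac{3S(G+\nu)}{\sqrt{T_0}}\le\frac{SG}{10}.$$

Thus $\|w^t-w^0\|\le1.1SG$ and $\|\nabla F(w^t)-\nabla F(w^0)\|\le0.11G$, so $G\le G_0/0.89$. It follows that

$$\|w^{T_0}-w^0+S\nabla F(w^0)\|\le0.21SG\le SG_0/4.$$

By smoothness, the block decreases $F$ by at least

$$\tfrac34SG_0^2-\tfrac{25}{32}LS^2G_0^2\ge\frac{\epsilon^2}{20L}.$$

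At most $20\Lambda$ consecutive blocks can therefore start with gradient norm above $\epsilon$. The total is $O(\Lambda\Gamma)$ rounds. ∎
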